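\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Sum of Squared Couplings as a Small Parameter for Loop Calculus\\ on Graphs of Large Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The loop series of Chertkov and Chernyak expresses the ratio of a partition function to its Belief Propagation (BP) value as an exponentially long sum. We bound this sum at the absolute minimum of the Bethe free energy. For every Ising model with $\max_i\sum_jJ_{ij}^2\le1/9$, the error of the Bethe free energy per spin is exponentially small in the girth of the graph. The graph, its degrees, the signs of the couplings and the fields are arbitrary, and BP may have several solutions. The result extends to pair interactions over any fixed finite alphabet, and it fails if $1/9$ is replaced by a number larger than $1$. For positive factors with any number of arguments, we prove the corresponding lower bound on the partition function under a Kesten--Stigum condition imposed for all fields. We prove the upper bound under an additional local convexity condition.
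\end{abstract}

\maketitle

The Bethe approximation \cite{Bethe} and the Belief Propagation algorithm \cite{Gallager} both treat a statistical model as if its graph were a tree. They share a variational description: BP solutions are the stationary points of the Bethe free energy \cite{YFW}. Chertkov and Chernyak \cite{CC} showed that each BP solution generates an exact finite series for the partition function, indexed by generalized loops. Their aim was to identify the small parameter that makes BP accurate on graphs with long loops. They also asked which solution should be used when there are several, and noted that the absolute minimum of the Bethe free energy comes with no guarantee.

The series alone does not settle these questions, because it has exponentially many terms of both signs. Asymptotic exactness of the Bethe approximation on arbitrary graphs of large girth has mainly been proved in two situations. In the first, the influence of boundary conditions decays on the tree \cite{Weitz,BG,DMS}. For an Ising model with arbitrary fields this requires, roughly, $\sum_j|J_{ij}|<1$. In the second, the model has special structure, such as ferromagnetic couplings \cite{DM,Ruozzi}. Much more is known when the graph is random \cite{CP}. There, recent counting algorithms for the Ising antiferromagnet reach the spin-glass scale $\sum_jJ_{ij}^2\approx1$ \cite{BHLLR,CWZ}, through averages over the ensemble of graphs.

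This letter shows that a small value of $\sum_jJ_{ij}^2$ suffices on every graph of large girth, with no randomness and no condition on the signs. On a graph of degree $d$ this allows couplings of order $d^{-1/2}$, whereas uniqueness requires order $d^{-1}$. The larger range contains ordered phases, and in it the absolute minimum of the Bethe free energy gives the correct answer.

We first define the model and a few constants attached to its individual factors. We then state three bounds and discuss their sharpness. The derivation has four steps. We compute the Hessian of the Bethe free energy, and show that the error of BP is controlled by the response of each variable to a field applied to that same variable. We next evaluate this response along the local tree. Finally, we remove the directions in which the Bethe free energy is not convex, at a small cost in entropy. The relation to earlier work and the remaining questions are discussed at the end.

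\medskip
{\bf Factor model.} Consider variables $x_1,\dots,x_n$, each taking at most $q$ values, and strictly positive factors $f_a(x_a)$, where $x_a=(x_i)_{i\in a}$. External fields are described by arbitrary strictly positive probability vectors $\pi_i$. The weight of a configuration and the partition function are
\begin{equation}
w(x)=\prod_i\pi_i(x_i)\prod_af_a(x_a),\qquad Z=\sum_xw(x).
\end{equation}
In a \emph{vertex model} \cite{CC} the factors are the vertices of a graph and the variables are its edges, so each variable belongs to two factors. In a \emph{pair model} the variables are the vertices of a simple graph, and the edge $(i,j)$ carries the factor
\begin{equation}
f_{ij}=\exp\ip{\sigma_i(x_i)}{J_{ij}\sigma_j(x_j)} .
\end{equation}
Here $\sigma_i$ takes values in the unit ball of $\mathbb R^D$, and $J_{ij}=J_{ji}^T$ is a $D\times D$ matrix with operator norm $\|J_{ij}\|$. The Ising model has $D=1$ and $\sigma_i=\pm1$. Every positive pair interaction can be written in this form with $D=q$.

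We write the Bethe free energy as a function of the single-variable beliefs $\tau=(\tau_i)$:
\begin{equation}
\label{F}
F(\tau)=\sum_i\KL(\tau_i\|\pi_i)+\sum_aU_a(\tau),\qquad
U_a(\tau)=\min_{b_a}\sum_{x_a}b_a\ln\frac{b_a}{f_a\prod_{i\in a}\tau_i}.
\end{equation}
Here $\KL$ is relative entropy, and the minimum runs over the distributions $b_a$ with marginals $\tau_i$. Throughout the letter,
\begin{equation}
Z_0=\exp\bigl(-\min_\tau F(\tau)\bigr).
\end{equation}
The minimum is attained at a BP solution, and $Z/Z_0$ is the sum of the loop series of that solution \cite{CC,Mori}.

The girth $g$ is the least number of factors on a cycle of the factor graph. For vertex and pair models it is the usual girth. We assume $g\ge3$. A variable has \emph{depth} $r$ from $i$ if the shortest path joining it to $i$ passes through $r$ factors. For each $i$, choose an integer $R_i\ge1$ such that the factors containing a variable of depth less than $R_i$, together with all their variables, form a tree. The choice $R_i=\lfloor(g-1)/2\rfloor$ is always allowed. Letting $R_i$ vary also covers graphs with a few short loops.

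A \emph{tilt} of the factor $a$ is a distribution proportional to $f_a\prod_{i\in a}\nu_i$, where the $\nu_i$ are arbitrary probability vectors. Let $\lambda_a\le1\le\Lambda_a$ and $\gamma_{a,i}\ge0$ be the best constants such that, for all tilts and all functions $\phi_i(x_i)$,
\begin{equation}
\label{local}
\lambda_a\sum_{i\in a}\Var\phi_i\le\Var\sum_{i\in a}\phi_i\le\Lambda_a\sum_{i\in a}\Var\phi_i,\qquad
\sum_{j\in a\setminus i}\Var\E[\phi_i|x_j]\le\gamma_{a,i}\Var\phi_i .
\end{equation}
Positivity of $f_a$ implies $\lambda_a>0$, as shown in Step 1 below. Put
\begin{equation}
\gamma=\max_{i}\max_{a\ni i}\sum_{c\ni i,\,c\ne a}\gamma_{c,i},\qquad
\gamma_0=\max_i\sum_{a\ni i}\gamma_{a,i},\qquad
\lambda=\min_a\lambda_a,\qquad
\kappa=1-\max_i\sum_{a\ni i}\Bigl(1-\frac1{\Lambda_a}\Bigr).
\end{equation}
For binary variables, $\gamma_{a,i}$ is the supremum over tilts of the sum of squared correlation coefficients between $x_i$ and the other arguments of $f_a$. These coefficients are the weights that the loop series gives to nodes of degree two. The weights of branching nodes do not appear in (\ref{local}).

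\medskip
{\bf Loop bounds.} Our main result concerns pair models.

\smallskip
\noindent{\bf Theorem 1.} \emph{Consider a pair model with $\sum_j\|J_{ij}\|^2\le\varepsilon^2$ for all $i$, where $0<\varepsilon\le1/3$. Then}
\begin{equation}
\label{T1}
\frac1n\Bigl|\ln\frac Z{Z_0}\Bigr|\le\delta\Bigl(144\ln q+\frac D2\ln\frac{11}\delta\Bigr),\qquad
\delta=\frac1n\sum_i\Bigl(\frac{8\varepsilon}3\Bigr)^{2R_i}.
\end{equation}
\emph{In particular, on a graph of girth $g$ the bound holds with $\delta$ replaced by $(8\varepsilon/3)^{g-2}$.}

\smallskip
The lower bound on $Z$ extends to arbitrary positive factors.

\smallskip
\noindent{\bf Theorem 2.} \emph{For every model with positive factors,}
\begin{equation}
\label{T2}
\ln\frac Z{Z_0}\ge-\frac{\gamma_0\ln q}{\lambda}\sum_i\gamma^{R_i-1}.
\end{equation}

The upper bound extends as well when $\kappa>0$, a condition that makes $F$ convex.

\smallskip
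\noindent{\bf Theorem 3.} \emph{For every model with positive factors and $\kappa>0$,}
\begin{equation}
\label{T3}
\ln\frac Z{Z_0}\le\frac{(1+\gamma_0)\gamma_0\ln q}{\kappa\lambda^2}\sum_i\gamma^{R_i-1}.
\end{equation}
\emph{Moreover, with $R=\min_iR_i$ and $W=\sum_a\ln(\max f_a/\min f_a)$,}
\begin{equation}
\label{T3W}
\Bigl|\ln\frac Z{Z_0}\Bigr|\le\frac{16(1+\gamma_0)}{\kappa^2\lambda^2}\,\gamma^{R-1}\,W .
\end{equation}

The last three bounds decay exponentially with the girth when $\gamma<1$. To see what the conditions mean, take an Ising model on a $d$-regular graph with $|J_{ij}|=J$, and put $\theta=\tanh J$. Then
\[
\gamma=(d-1)\theta^2,\qquad \kappa=\frac{1-(d-1)\theta}{1+\theta}.
\]
Thus Theorem 3 reaches the uniqueness threshold, and Theorem 2 reaches the Kesten--Stigum threshold \cite{KS}. Theorem 1 applies when $J\le1/(3\sqrt d)$. This goes beyond uniqueness for $d\ge11$, by a factor that grows like $\sqrt d$.

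Theorem 1 also identifies the right BP solution in its range. The loop series of any other solution $\tau'$ sums to $(Z/Z_0)\exp(F(\tau')-\min F)$. As the girth grows with $q$ and $D$ fixed, the sum is therefore $e^{o(n)}$ exactly for those solutions whose free energy is within $o(n)$ of the absolute minimum.

The scale of Theorem 1 and the threshold $\gamma=1$ in Theorem 2 are optimal. Let $d\ge3$ and $(d-1)\theta^2>1$. By Ref.~\cite{CLMS}, the limit of $n^{-1}\E\ln Z$ for the zero-field Ising antiferromagnet on a random $d$-regular graph is then strictly smaller than the Bethe value at zero magnetization. The quantity $n^{-1}\ln Z$ concentrates, and for each fixed $g$ the random graph has girth at least $g$ with probability bounded away from zero. Hence there are graphs of arbitrarily large girth with $\ln(Z/Z_0)\le-cn$, where $c>0$ does not depend on the girth. Taking $J=\varepsilon/\sqrt d$ with $d$ large gives such examples for every $\varepsilon>1$. The rate $\gamma^{g/2}$ in Theorems 2 and 3 is optimal too, since a zero-field Ising cycle has $\gamma=\theta^2$ and $Z/Z_0=1\pm\theta^g$.

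The bound (\ref{T3W}) involves neither the alphabet size nor the number of variables. Consider a vertex model on $m$ vertices with $\max f_a\le(1+\theta)\min f_a$ for all $a$, where $\theta<1$. Step 1 gives $\gamma\le\theta^2$, $\gamma_0\le2$, $\lambda\ge1/2$ and $\kappa\ge(1-\theta)/2$. Since $W\le m\theta$,
\begin{equation}
\label{vertex}
\Bigl|\ln\frac Z{Z_0}\Bigr|\le\frac{768\,\theta^{\,g-3}}{(1-\theta)^2}\,m
\end{equation}
for all degrees and all alphabets.

Boundary influence need not decay in this class, however small $\theta$ is. On a rooted tree with $\pm1$ edge variables, let $f_a=1+\theta$ when the parent edge agrees with the majority of the child edges, and let $f_a=1$ otherwise. Suppose the number of children is odd and large enough. Incoming messages of magnetization at least $\theta/6$ then produce a majority of mean at least $1/2$, and hence an outgoing magnetization of at least $\theta/(4+2\theta)\ge\theta/6$. The sign of a constant boundary condition therefore persists at every depth.

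\medskip
{\bf Derivation of the loop bounds.} We identify a configuration $x$ with the collection of point masses at its coordinates, so that $F(x)=-\ln w(x)$. A \emph{cell} is a set of beliefs in which some variables are fixed to given point masses, while the other variables, called \emph{free}, have strictly positive beliefs. We write $S$ for Shannon entropy. The oscillation of a function is its maximum minus its minimum.

\smallskip
\emph{Step 1: the Hessian.} We use standard facts about finite exponential families. The function $U_a$ is continuous on the closed product of simplices and smooth on each cell. Its minimizer is a tilt,
\begin{equation}
\label{tilt}
b_a=f_a\prod_{i\in a}\tau_ie^{u_i},
\end{equation}
and the gradient of $U_a$ with respect to $\tau_i$ is $u_i$, up to an additive constant. The marginal constraint expresses $e^{-u_i(x_i)}$ as a nonnegative combination of the values $f_a(x_i,\cdot)$, with coefficients independent of $x_i$. The oscillation of $u_i$ is therefore at most that of $\ln f_a$, and $U_a$ is Lipschitz.

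Write a variation of $\tau$ inside a cell as $\tau_i\phi_i$, where $\E_{\tau_i}\phi_i=0$ and $\phi_i=0$ at fixed variables. We use the norm $\|\phi\|^2=\sum_i\E_{\tau_i}\phi_i^2$. A function attached to some of the variables is extended by zero to the others. For $\phi=(\phi_i)_{i\in a}$ define
\[
(C_a\phi)_i=\E_{b_a}\Bigl[\sum_{j\in a}\phi_j\Bigm|x_i\Bigr].
\]
This operator is symmetric, its diagonal blocks are identities, and $\lambda_a\le C_a\le\Lambda_a$ by (\ref{local}). Changing the logarithms of the tilting vectors by $\phi$ changes the marginals, to first order, in the direction $C_a\phi$. Hence the Hessian of $\min_{b_a}\sum b_a\ln(b_a/f_a)$ is $C_a^{-1}$. The Hessian of $-S(\tau_i)$ is the identity, so that of $F$ is
\begin{equation}
\label{H}
H=I+\sum_a(C_a^{-1}-I),
\end{equation}
where the term indexed by $a$ acts on the variables of $a$. In particular $H\ge\kappa$.

We record two estimates of the constants (\ref{local}). Suppose first that $\max f_a\le(1+\theta)\min f_a$. The density of a tilt with respect to $\prod_i\nu_i$ lies in some interval $[c,(1+\theta)c]$. A variance is a minimum of mean square deviations, so the variance of any function under the tilt lies between $c$ and $(1+\theta)c$ times its variance under the product measure. Under the product measure the variances of the $\phi_i$ add. It follows that
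\[
\Lambda_a\le1+\theta,\qquad \lambda_a\ge(1+\theta)^{-1},\qquad \gamma_{a,i}\le\sup\|C_a-I\|^2\le\theta^2 .
\]

Next let $a=(i,j)$ be a factor of a pair model. The conditional laws of $x_j$ given two values of $x_i$ have a log-ratio of oscillation at most $4\|J_{ij}\|$. Their total variation distance is therefore at most $\theta_a=\tanh\|J_{ij}\|$. Both conditional expectation operators contract oscillations by $\theta_a$, so the eigenvalues of their product on centered functions are at most $\theta_a^2$. Thus
\begin{equation}
\label{pairconst}
\Lambda_a\le1+\theta_a,\qquad\lambda_a\ge1-\theta_a,\qquad\gamma_{a,i}\le\theta_a^2 .
\end{equation}
For the Ising model these are equalities, attained at zero field.

\smallskip
\emph{Step 2: comparison by fixing variables.} Let $G(\tau)$ be the sum of $-\sum_iS(\tau_i)$ and a Lipschitz function that is smooth on each cell. Denote its Hessian by $H_G$, and put $Z_G=\sum_xe^{-G(x)}$.

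\smallskip
\noindent{\bf Lemma 1.} \emph{Let $e_1,\dots,e_n\ge0$. Each hypothesis below is required at every point of every cell, for every free variable $i$ and every centered function $\eta(x_i)$.}

\emph{(a) If some $\phi$ with $\phi_i=\eta$ satisfies $\ip\phi{H_G\phi}\le(1+e_i)\|\eta\|^2$, then $\ln Z_G\ge-\min G-\sum_ie_i\ln q$.}

\emph{(b) If $H_G$ is positive definite and every $\phi$ with $\phi_i=\eta$ satisfies $\ip\phi{H_G\phi}\ge(1-e_i)\|\eta\|^2$, then $\ln Z_G\le-\min G+\sum_ie_i\ln q$.}

\smallskip
\emph{Proof.} Fix $x_1,\dots,x_{i-1}$, and let $\Gamma(p)$ be the minimum of $G$ over $\tau_{i+1},\dots,\tau_n$ when $\tau_i=p$. The function $\Gamma$ is continuous. Entropy has infinite slope at the boundary of a simplex, so the minimizing beliefs are strictly positive. For the same reason a minimizer $b$ of $\Gamma$ is strictly positive. We show that $\sum_{x_i}e^{-\Gamma(x_i)}$ is at least $q^{-e_i}e^{-\Gamma(b)}$ in case (a), and at most $q^{e_i}e^{-\Gamma(b)}$ in case (b). Applying this for $i=1,\dots,n$ proves the lemma.

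(a) Given $p>0$ and $\eta$, take a minimizer $\tau$ in the definition of $\Gamma(p)$, and the vector $\phi$ supplied by the hypothesis. Consider, for small $s$,
\[
s\mapsto G\bigl(\tau(1+s\phi)\bigr)+(1+e_i)S\bigl(p(1+s\eta)\bigr).
\]
This smooth function lies above $\Gamma+(1+e_i)S$ along the line $p(1+s\eta)$. It touches at $s=0$ and has nonpositive second derivative there. A continuous function on an interval with such an upper support at every interior point is concave. Indeed, after subtracting any affine function and any positive multiple of $s^2$, it cannot have an interior local minimum. Thus $\Gamma+(1+e_i)S$ is concave on the simplex. Since $S$ vanishes at point masses,
\[
-\Gamma(b)\le-\sum_{x_i}b(x_i)\Gamma(x_i)+(1+e_i)S(b)\le\ln\sum_{x_i}e^{-\Gamma(x_i)}+e_i\ln q .
\]
No convexity of $G$ was used.

(b) Since $H_G>0$, we may assume $e_i\le1$. The minimizer defining $\Gamma(p)$ is now unique, and by the implicit function theorem $\Gamma$ is smooth for $p>0$. Its second derivative in the direction $p\eta$ is the minimum of $\ip\phi{H_G\phi}$ over all $\phi$ with $\phi_i=\eta$. Hence $\Gamma+(1-e_i)S$ is convex. The gradient of $\Gamma$ vanishes at $b$, so the tangent plane at $b$ gives
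\[
\Gamma(p)\ge\Gamma(b)+(1-e_i)\KL(p\|b).
\]
Taking $p$ to be a point mass and summing, we get
\[
\sum_{x_i}e^{-\Gamma(x_i)}\le e^{-\Gamma(b)}\sum_{x_i}b(x_i)^{1-e_i}\le q^{e_i}e^{-\Gamma(b)}.\qquad\square
\]

\smallskip
\emph{Step 3: response along the local tree.} Fix a point of a cell, a free variable $i$ and a centered function $\eta(x_i)$. Write $R=R_i$, and root the corresponding tree at $i$. Set $\phi_i=\eta$. Whenever a factor $c$ joins a parent variable $j$ to a child variable $k$, set
\[
\phi_k=\E_{b_c}[\phi_j|x_k].
\]
Let $\phi^{(r)}$ be the part of this vector at depth $r\le R$. By (\ref{local}),
\begin{equation}
\label{decay}
\|\phi^{(1)}\|^2\le\gamma_0\|\eta\|^2,\qquad\|\phi^{(r+1)}\|^2\le\gamma\|\phi^{(r)}\|^2\quad(1\le r<R).
\end{equation}
Our trial vector is $\psi=\sum_{r<R}\phi^{(r)}$.

\smallskip
\noindent{\bf Lemma 2.} \emph{We have $H\psi=\eta+\zeta$, where}
\begin{equation}
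\label{res}
0\le\ip\psi\zeta\le\frac{\|\phi^{(R)}\|^2}\lambda,\qquad
\|\zeta\|^2\le\frac{1+\gamma_0}{\lambda^2}\|\phi^{(R)}\|^2 .
\end{equation}

\emph{Proof.} Only the factors of the tree meet the support of $\psi$. Let $c$ be such a factor, with parent $j$, and let $\phi_{c\downarrow}$ be the part of $\phi$ on the children of $c$. By construction,
\[
C_c\phi_j=\phi_j+\phi_{c\downarrow}.
\]
If $j$ has depth less than $R-1$, the restriction of $\psi$ to $c$ is $C_c\phi_j$. The factor $c$ then contributes $-\phi_{c\downarrow}$ to $H\psi$. These contributions cancel the identity term of (\ref{H}) at depths $1,\dots,R-1$, leaving $\eta$. If $j$ has depth $R-1$, the contribution is
\[
\zeta_c=(C_c^{-1}-I)\phi_j=-C_c^{-1}\phi_{c\downarrow},
\]
and $\zeta$ is the sum of these vectors. Since $\ip{\phi_j}{(C_c-I)\phi_j}=0$,
\[
\ip{\phi_j}{\zeta_c}=\ip{\phi_j}{(C_c^{-1}-2I+C_c)\phi_j}=\ip{\phi_{c\downarrow}}{C_c^{-1}\phi_{c\downarrow}}.
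\]
This lies between $0$ and $\|\phi_{c\downarrow}\|^2/\lambda$, and summation gives the first assertion.

The last identity holds for any centered $\phi_j$. The $jj$ block of $C_c^{-1}-I$ therefore lies between $0$ and $\gamma_{c,j}/\lambda$. Let $P_j$ be the sum of these blocks over the child factors of $j$. Then $\zeta_j=P_j\phi_j$ and $0\le P_j\le\gamma_0/\lambda$, so
\[
\|\zeta_j\|^2\le(\gamma_0/\lambda)\ip{\phi_j}{\zeta_j}.
\]
Depth $R-1$ thus contributes at most $\gamma_0\lambda^{-2}\|\phi^{(R)}\|^2$ to $\|\zeta\|^2$. At depth $R$ the vectors $\zeta_c$ have disjoint supports, and they contribute at most $\lambda^{-2}\|\phi^{(R)}\|^2$. $\square$

\smallskip
\emph{Proof of Theorem 2.} By (\ref{decay}) and (\ref{res}),
\[
\ip\psi{H\psi}=\|\eta\|^2+\ip\psi\zeta\le\bigl(1+\gamma_0\gamma^{R_i-1}/\lambda\bigr)\|\eta\|^2.
\]
Apply Lemma 1(a) with $G=F$. $\square$

\smallskip
\emph{Proof of Theorem 3.} Every vector equal to $\eta$ at $i$ has the form $\psi+\xi$ with $\xi_i=0$. The relations $H\psi=\eta+\zeta$, $\ip\psi\zeta\ge0$ and $H\ge\kappa$ give
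\begin{equation}
\label{square}
\ip{\psi+\xi}{H(\psi+\xi)}\ge\|\eta\|^2-2\|\zeta\|\,\|\xi\|+\kappa\|\xi\|^2\ge\|\eta\|^2-\frac{\|\zeta\|^2}\kappa .
\end{equation}
Together with (\ref{decay}), (\ref{res}) and Lemma 1(b), this proves (\ref{T3}).

To prove (\ref{T3W}), use the same radius $R$ at every variable. Rescale the factors so that $\min f_a=1$, which does not change $Z/Z_0$. Then $U=\sum_aU_a$ takes values in $[-W,0]$. Define
\[
G_s=\sum_i\KL(\tau_i\|\pi_i)+sU,\qquad A(s)=\ln Z_{G_s}+\min G_s .
\]
Both $\ln Z_{G_s}$ and $-\min G_s$ vanish at $s=0$, and both are nondecreasing and $W$-Lipschitz in $s$. Hence $A$ is $W$-Lipschitz, with $A(0)=0$ and $A(1)=\ln(Z/Z_0)$. Put
\[
t=\frac{4(1+\gamma_0)\gamma^{R-1}}{\kappa\lambda^2}.
\]
We must show that $|A(1)|\le4tW/\kappa$. This is immediate if $t>\kappa/4$, so assume $t\le\kappa/4$, which forces $R\ge2$.

The Hessian of $G_s$ is $sH+(1-s)I$. Writing $E=\|\phi^{(1)}\|^2$, we obtain from (\ref{decay}) and (\ref{res})
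\[
\ip\psi\zeta\le tE/4,\qquad\|\zeta\|^2\le\kappa tE/4,\qquad\|\psi\|^2\ge\|\eta\|^2+E.
\]
For $s=1+t$, the Hessian form at $\psi$ is at most
\[
\|\eta\|^2+(1+t)tE/4-tE\le\|\eta\|^2.
\]
Lemma 1(a) with $e_i=0$ gives $A(1+t)\ge0$.

For $s=1-t$ the Hessian is positive definite. We use the first inequality of (\ref{square}), the bound $\|\psi+\xi\|^2\ge\|\eta\|^2+E/2-\|\xi\|^2$, and $(1-t)\kappa-t\ge\kappa/2$. The form at $\psi+\xi$ is then at least
\[
\|\eta\|^2-2\|\zeta\|\,\|\xi\|+\frac\kappa2\|\xi\|^2+\frac{tE}2
\ge\|\eta\|^2-\frac{2\|\zeta\|^2}\kappa+\frac{tE}2\ge\|\eta\|^2 .
\]
Lemma 1(b) gives $A(1-t)\le0$. The Lipschitz bound now yields $|A(1)|\le tW$. $\square$

\smallskip
\emph{Step 4: removing the unstable directions, and proof of Theorem 1.} Put $\rho=8\varepsilon/3$. By (\ref{pairconst}), we have $\gamma\le\gamma_0\le\varepsilon^2$ and $\lambda\ge2/3$. The lower bound on $Z$ in (\ref{T1}) thus follows from Theorem 2.

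For the upper bound we must deal with the fact that $F$ need not be convex. We first show that a single matrix, independent of $\tau$, accounts for this. Let $\bm J$ be the symmetric $nD\times nD$ matrix with blocks $J_{ij}$, and put $(V\phi)_i=\E_{\tau_i}[\phi_i\sigma_i]$. By the Cauchy--Schwarz inequality, $V$ is a contraction. We claim that
\begin{equation}
\label{HJ}
H\ge(1-2\varepsilon^2)I-V^*\bm JV .
\end{equation}
Since $C_a^{-1}-I\ge I-C_a$, Eq.~(\ref{H}) gives
\[
\ip\phi{H\phi}\ge\|\phi\|^2-2\sum_{(i,j)}\E_{b_{ij}}\phi_i\phi_j .
\]
By (\ref{tilt}), $b_{ij}=\tau_i\tau_je^{\omega}$ with $\omega=\ln f_{ij}+u_i+u_j$. Write $e^\omega=1+\omega+K$, where $K\ge0$. The functions $\phi_i$ and $\phi_j$ are centered, so
\[
\E_{b_{ij}}\phi_i\phi_j=\ip{(V\phi)_i}{J_{ij}(V\phi)_j}+\E_{\tau_i\otimes\tau_j}K\phi_i\phi_j .
\]
For fixed $x_i$ we have $\E_{\tau_j}e^\omega=1$. By Step 1, the oscillation of $\omega$ in $x_j$ is at most $4\|J_{ij}\|$. Hoeffding's lemma therefore gives
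\[
\E_{\tau_j}K=\ln\E_{\tau_j}e^\omega-\E_{\tau_j}\omega\le2\|J_{ij}\|^2,
\]
and the same holds with $i$ and $j$ exchanged. Consequently
\[
2\,\E_{\tau_i\otimes\tau_j}K\phi_i\phi_j\le\E_{\tau_i\otimes\tau_j}K(\phi_i^2+\phi_j^2)\le2\|J_{ij}\|^2\bigl(\|\phi_i\|^2+\|\phi_j\|^2\bigr).
\]
Summing over the edges proves (\ref{HJ}).

Next we show that $\bm J$ has few large eigenvalues. Let $M=(\bm J-\tfrac34I)_+$ be the positive part, and let $P$ be the orthogonal projection onto its range. For every integer $\ell\ge1$ and every vector $v$, the spectral theorem gives
\begin{equation}
\label{spectral}
\|Mv\|\le\tfrac34\bigl(\tfrac43\bigr)^\ell\|\bm J^\ell v\|,\qquad
\max\bigl\{\ip v{Pv},\ip v{Mv}\bigr\}\le\bigl(\tfrac43\bigr)^{2\ell}\|\bm J^\ell v\|^2 .
\end{equation}
Keep only the edges of the tree rooted at $i$. The resulting matrix is the sum of a parent-to-children operator and its transpose. Each child has one parent, so that operator has norm at most $\varepsilon$, and the sum has norm at most $2\varepsilon$. If $v$ is supported at depth $r<R_i$, the computation of $\bm J^{R_i-r}v$ uses only edges of this tree. Thus
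\begin{equation}
\label{walk}
\bigl(\tfrac43\bigr)^{R_i-r}\|\bm J^{R_i-r}v\|\le\rho^{R_i-r}\|v\| .
\end{equation}
Take $r=0$ and sum the second inequality of (\ref{spectral}) over the coordinate vectors. We find
\begin{equation}
\label{rank}
N:=\operatorname{rank}M\le Dn\delta,\qquad\operatorname{tr}M\le Dn\delta .
\end{equation}

Write $M=B^TB$, where $B$ has $N$ rows. For $y\in\mathbb R^N$ define
\[
G_y(\tau)=F(\tau)+\tfrac12\|B\,\E_\tau\sigma-y\|^2,\qquad
Z_y=\sum_xe^{-G_y(x)}=\sum_xw(x)e^{-\|B\sigma(x)-y\|^2/2},
\]
where $\E_\tau\sigma=(\E_{\tau_i}\sigma_i)_i$. If $N=0$, this means $G_y=F$ and $Z_y=Z$. The Hessian of $G_y$ is $H'=H+V^*MV$. Since $\bm J-M\le\frac34I$, Eq.~(\ref{HJ}) gives, on every cell,
\[
H'\ge1-2\varepsilon^2-\tfrac34\ge\tfrac1{36}.
\]

The added term hardly affects the trial vector of Step 3. We have $H'\psi=\eta+\zeta'$ with $\zeta'=\zeta+V^*MV\psi$, and $\ip\psi{\zeta'}\ge0$. By (\ref{decay}), $\|\phi^{(r)}\|\le\varepsilon^r\|\eta\|$. Combining (\ref{res}), (\ref{spectral}) and (\ref{walk}), and using $\varepsilon=3\rho/8$, we obtain
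\[
\|\zeta'\|\le\Bigl(\sqrt{\tfrac52}\,\varepsilon^{R_i}+\tfrac34\sum_{r<R_i}\rho^{R_i-r}\varepsilon^r\Bigr)\|\eta\|\le2\rho^{R_i}\|\eta\| .
\]
The computation (\ref{square}) now applies to $H'$, with $\zeta'$ in place of $\zeta$ and $1/36$ in place of $\kappa$. Lemma 1(b) therefore applies to $G_y$ with $e_i=144\rho^{2R_i}$. As $G_y\ge F$,
\begin{equation}
\label{Zy}
\ln Z_y\le\ln Z_0+144\,n\delta\ln q\qquad\text{for every }y .
\end{equation}

It remains to compare $Z$ with $Z_y$ when $N\ge1$. Draw $x$ from $w/Z$, and let $y$ be $B\sigma(x)$ plus an independent standard Gaussian vector in $\mathbb R^N$. Denote by $\mathcal I$ the mutual information between $x$ and $y$. The Gibbs variational inequality, applied conditionally on $y$, gives
\begin{equation}
\label{info}
\ln Z=S(x)+\E\ln w
=\mathcal I+\frac N2+S(x|y)+\E\Bigl[\ln w-\tfrac12\|B\sigma-y\|^2\Bigr]
\le\mathcal I+\frac N2+\E\ln Z_y .
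\end{equation}
Let $\Sigma$ be the covariance matrix of $\sigma(x)$, so that $\operatorname{tr}\Sigma\le n$. Let $s_1,\dots,s_N$ be the singular values of $B\Sigma^{1/2}$. The Cauchy--Schwarz inequality for the trace norm gives
\[
\sum_ls_l\le(\operatorname{tr}M\,\operatorname{tr}\Sigma)^{1/2}\le n\sqrt{D\delta}.
\]
A Gaussian vector has the largest entropy for a given covariance. Hence
\[
\mathcal I\le\frac12\sum_l\ln(1+s_l^2)\le\sum_l\ln(1+s_l)
\le N\ln\Bigl(1+\frac{n\sqrt{D\delta}}N\Bigr)\le Dn\delta\ln\bigl(1+\delta^{-1/2}\bigr).
\]
The last step uses (\ref{rank}) and the fact that $N\ln(1+c/N)$ increases with $N$. Since $\delta\le1$ and $4e<11$,
\[
\mathcal I+\frac N2\le\frac{Dn\delta}2\ln\frac{11}\delta .
\]
Together with (\ref{Zy}) and (\ref{info}), this proves (\ref{T1}). The final assertion of the theorem follows because $2\lfloor(g-1)/2\rfloor\ge g-2$ and the right side of (\ref{T1}) increases with $\delta$ on $(0,1]$. $\square$

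\medskip
{\bf Comments, Conclusions and Open Questions.} Two earlier lines of work are closest to the derivation. The first is the study of clamping by Weller and Jebara \cite{WJ}. For attractive binary pair models they proved the concavity property in Lemma 1(a) with $e_i=0$, and used it to recover Ruozzi's inequality $Z\ge Z_0$ \cite{Ruozzi} for those models. Here the decay of the tree response replaces attractiveness, and part (b) supplies the opposite inequality. The quantity $e_i$ measures the mismatch between the self-response of a variable and its variance. Setting this mismatch to zero is the consistency condition of Opper and Winther \cite{OW}. Lemma 1 turns approximate consistency, for all fields, into bounds on $Z$.

The second is the theory of mean-field approximations. Naive mean field gives $\ln Z$ up to $o(n)$ when $\sum_{i,j}J_{ij}^2=o(n)$ \cite{BM,Eldan}. This covers the limit $\varepsilon\to0$, in which the Bethe correction to mean field is itself negligible. At fixed $\varepsilon$ that correction can be of order $\varepsilon^2n$, and Theorem 1 shows that it is the right one at large girth. The Gaussian observation in (\ref{info}) follows Eldan \cite{Eldan}. Splitting a coupling matrix into a bulk and a few outlying eigenvalues was used for sampling by Koehler, Lee and Risteski \cite{KLR}. Step 4 adds the observation that, on a graph without short loops, removing the outliers makes the Bethe free energy convex while leaving its local response almost unchanged.

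Several other ingredients are known. The reduced free energy (\ref{F}) goes back to Welling and Teh \cite{WT}. Watanabe and Fukumizu \cite{WF} related the Bethe Hessian to the graph zeta function and derived conditions for convexity. Passing from variance bounds under all fields to entropy bounds is the principle behind entropic independence \cite{AJKPV}. Leisenberger, Knoll and Pernkopf \cite{LKP} asked whether convexity explains the reliability of the Bethe approximation, and Theorem 3 gives a quantitative answer when $\kappa>0$ and $\gamma<1$.

Our bounds concern the sum of the loop series, and they do not assert that its truncations converge. Cluster expansions around BP \cite{MSTA} do give convergent corrections, but they assume fast decay of the individual loop weights. For factors with $r$ arguments, the zero-free radius of Ref.~\cite{Barvinok} shrinks like $r^{-1/2}$, whereas the condition for (\ref{vertex}) does not depend on $r$.

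Three questions remain. For Ising models, the largest $\varepsilon$ at which the Bethe approximation is asymptotically exact on all graphs of large girth lies between $1/3$ and $1$. Theorem 2 gives the lower bound on $Z$ for every $\varepsilon<1$, so only the upper bound is missing. For factors with three or more arguments, we do not know whether a small $\gamma$ suffices when $\kappa\le0$. The matrix that plays the role of $\bm J$ then depends on the beliefs, and Step 4 does not apply. Finally, Theorem 1 says which BP solution to use but gives no efficient way to find it. Since $\min F=\min_y\min G_y$, the nonconvex part of that search is confined to at most $Dn\delta$ real parameters.

\end{document}
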